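\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Cspace}{\mathcal C}
\newcommand{\Act}{\mathcal A}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\mathsf T}
\newcommand{\bp}{\mathbf p}
\newcommand{\bv}{\mathbf v}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bB}{\mathbf B}

\begin{document}
\title{Range-Rate Cucker--Smale Alignment:\\ Connectivity, Sharp Rates, and Spectral Shape Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper analyzes the directional Cucker--Smale (CS) model when only its radial (range-rate) channel can be relied on, so that edge weights may have rank one and matrix persistent excitation (PE) may fail. For bounded symmetric gains, metric exponent $\beta\le1/2$, and collision-free solutions, we prove that scalar PE of the radial gains on one fixed spanning tree forces velocity consensus. For $\beta<1/2$, three agents suffice to show that the tree cannot be allowed to switch. With fixed radial weights on a connected graph and an initial disagreement small enough to keep the radial gates open, the disagreement is $O(t^{-1/(4-2\beta)})$. This order is exact when tangential coupling is absent and the angular momentum is nonzero. In that regime, in two and three dimensions, we also determine the asymptotic shape for two classes of networks. For $\beta=0$ and generic weights on any connected graph, the rescaled link lengths converge to the absolute increments of an eigenvector of the scalar graph Laplacian, whose eigenvalue fixes the decay constant. It is the Fiedler vector for an open set of initial states, and for almost every initial state if the graph is a tree. For equal all-to-all weights, the rescaled swarm approaches the set of rigidly rotating planar central configurations.
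\end{abstract}

\section{Introduction}
In the Cucker--Smale (CS) model, one scalar weight $(1+d^2)^{-\beta}$ acts on all components of a relative velocity, and $\beta\le1/2$ gives exponential alignment from every initial state~\cite{cs,haliu}. Jond~\cite{jond} recently split each relative velocity along and across the line of sight and gave each part its own confidence gate. An edge can then carry a singular matrix weight. The consensus theorems of~\cite{jond} assume that the block Laplacian is coercive, either at each instant or after integration over a sliding window; the latter is matrix persistent excitation (PE). The criterion given there in terms of the initial state keeps both gates of every pair open. Finding conditions that make use of partially active edges is left open.

A natural test for such conditions is a network whose edges respond only to range rate. On a tree with $n$ agents in $\R^d$, the block Laplacian then has rank $n-1$ on a disagreement space of dimension $(n-1)d$. On any graph, its kernel contains the rigid rotations. However, a velocity that an edge does not see turns the line of sight and is thereby converted into range rate. We show that this effect alone produces consensus. The rate is typically algebraic, so matrix PE is false and cannot be the explanation. Since angular momentum is conserved, the swarm must expand as it slows down, and the expansion selects a shape.

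Matrix-weighted consensus theory works with null-space and positive spanning tree conditions on the weights or their time integrals~\cite{trinh,pan}. For scalar symmetric weights, states always converge~\cite{ht}, and persistent connectivity gives consensus~\cite{moreau}. Dietert and Shvydkoy~\cite{ds} obtain algebraic alignment rates for scalar CS kernels that vanish on a range of distances. The closest alignment results we know are those of Shu and Tadmor~\cite{st}. They treat positive-definite matrix kernels together with a potential, using the cross term $\bp^\tr\bv$ that also appears below. They also prove an $O(t^{-1/2})$ bound for two planar agents near the minimum of a repulsive--attractive potential, where the damping is essentially radial.

Radial friction is familiar in mechanics, for instance in dissipative particle dynamics~\cite{hk}. Lazarotto and Ragazzo~\cite{lr} add an angular-momentum-preserving dissipation to the $N$-body problem and study homographic motions of central configurations. The principle that dissipation favors minimal energy at fixed angular momentum is classical; see~\cite{scheeres}. In those $N$-body models a potential is given. Our system has none, and an effective potential arises from the expansion itself.

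The paper makes four contributions, all for collision-free solutions.
\begin{enumerate}
\item For $\beta\le1/2$, scalar excitation of the radial gains on a fixed spanning tree gives consensus, whatever the other bounded gains do (Theorem~\ref{thm:consensus}). For $\beta<1/2$, a switching tree need not even give convergence of the velocities (Theorem~\ref{thm:switch}).
\item For $\beta\le1/2$, fixed connected radial weights, and radial gates that stay open, the disagreement is $O(t^{-1/(4-2\beta)})$. This order is exact for radial-only motion with nonzero angular momentum (Theorem~\ref{thm:rate}).
\item For such radial-only motion with $d\in\{2,3\}$, $\beta=0$, and generic weights, the link lengths and the decay constant are those of a Laplacian eigenpair (Theorem~\ref{thm:spectral}). On trees it is almost surely the Fiedler pair~\cite{fiedler} (Theorem~\ref{thm:tree}).
\item For such motion with $d\in\{2,3\}$ and equal all-to-all weights, the rescaled swarm approaches rotating planar central configurations (Theorem~\ref{thm:complete}).
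\end{enumerate}

\section{Range-Rate Cucker--Smale Model}
Let $n\ge2$ agents move in $\R^d$, $d\ge2$. For a pair $e=\{i,j\}$, write $\mathbf r_e=\bp_j-\bp_i$, $\mathbf w_e=\bv_j-\bv_i$, $d_e=\norm{\mathbf r_e}$, and $\mathbf g_e=\mathbf r_e/d_e$. With $\mathbf P_e^r=\mathbf g_e\mathbf g_e^\tr$ and $\mathbf P_e^t=\mathbf I-\mathbf P_e^r$, the dynamics are $\dot\bp_i=\bv_i$ and
\begin{equation}
\dot\bv_i=\sum_{j\ne i}\phi_{ij}\big(a^r_{ij}\mathbf P^r_{ij}+a^t_{ij}\mathbf P^t_{ij}\big)(\bv_j-\bv_i),
\label{eq:model}
\end{equation}
where $\phi_e=\phi(d_e)=(1+d_e^2)^{-\beta}$ and $\beta\ge0$. The gains $a^r_e,a^t_e\in[0,M]$ belong to unordered pairs. They are measurable in time and, away from collisions, locally Lipschitz in the state uniformly in time. A pair is a \emph{link} if one of its gains is not identically zero. The system is \emph{radial-only} if all $a_e^t$ vanish.

The model of~\cite{jond} is the case $a_e^r=h_{\epsilon_r}(|\dot d_e|)/n$, $a_e^t=h_{\epsilon_t}(\norm{\mathbf P_e^t\mathbf w_e})/n$, with
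\[
h_\epsilon(s)=\max\{0,1-s^2/\epsilon^2\}^2 .
\]
We allow $\epsilon=\infty$, meaning $h_\epsilon\equiv1$.

The mean velocity is conserved, so we work in the center-of-mass frame. The stacked vectors $\bp,\bv$ then lie in the orthogonal complement $\Cspace^\perp$ of the consensus subspace. Put $R=\norm\bp$ and $W=\norm\bv$. \emph{Consensus} means $W(t)\to0$. We exclude the trivial case $W(0)=0$. The gradient $\mathbf b_e=\nabla_\bp d_e$ satisfies $\dot d_e=\mathbf b_e^\tr\bv$, and the radial-only system reads
\begin{equation}
\dot\bv=-\sum_e a_e^r\phi_e\dot d_e\,\mathbf b_e .
\label{eq:radial}
\end{equation}
The angular momentum is the bivector $\bJ=\sum_i\bp_i\wedge\bv_i$, with norm $J$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

\section{Theoretical Analysis}

\subsection{Dissipation, Virial, and Angular Momentum}

\begin{assumption}\label{ass:collision}
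The solution is collision-free: $d_e(t)>0$ for all links $e$ and all $t\ge0$.
\end{assumption}

\begin{lemma}\label{lem:identities}
Under Assumption~\ref{ass:collision}, define $Y=\bp^\tr\bv$ and
\[
D=\sum_e\phi_e\big(a_e^r\dot d_e^2+a_e^t\norm{\mathbf P_e^t\mathbf w_e}^2\big),\quad
X=\sum_ea_e^r\phi_ed_e\dot d_e .
\]
Then $\norm{\dot\bv}^2\le CD$, $D\le CW^2$, and
\begin{equation}
W\dot W=-D,\qquad \dot Y=W^2-X .
\label{eq:identities}
\end{equation}
In the radial-only case $\bJ$ is constant. Always $J\le RW$. If $J=RW>0$, the agents lie in the plane of $\bJ$ and $\bv$ is a rigid rotation of that plane.
\end{lemma}
\begin{proof}
We have $\dot\bv=-\mathcal L\bv$, where the block Laplacian $\mathcal L$ is symmetric, positive semidefinite, and bounded, and $\bv^\tr\mathcal L\bv=D$. This gives the two bounds and the first identity, which is~\cite[Thm.~1]{jond}. Since $\mathbf P_e^t\mathbf r_e=0$, we have $\bp^\tr\mathcal L\bv=X$, which gives the second. Equal and opposite forces along $\mathbf r_e$ exert no torque. Finally,
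\[
J\le\sum_i\norm{\bp_i\wedge\bv_i}\le\sum_i\norm{\bp_i}\norm{\bv_i}\le RW .
\]
Equality requires the bivectors to be positively parallel, $\bv_i\perp\bp_i$, and $\norm{\bv_i}$ proportional to $\norm{\bp_i}$.
\end{proof}

Thus $W$ is positive and nonincreasing, $D$ is integrable on $[0,\infty)$, and $\norm{\mathbf w_e}\le\sqrt2\,W(0)$. The tangential gains do not appear in $X$.

\subsection{Consensus Under Scalar Excitation}

\begin{theorem}\label{thm:consensus}
(a) Let $\beta\le1/2$. Suppose that there are a fixed spanning tree and $T,m>0$ such that, along the solution,
\begin{equation}
\int_t^{t+T}a_e^r\,ds\ge m
\label{eq:scalarpe}
\end{equation}
for every tree edge $e$ and every $t\ge0$. Then, under Assumption~\ref{ass:collision}, $W(t)\to0$.

(b) Suppose that $\beta>1/2$, or that the radial gains vanish identically between some nonempty proper group of agents and the rest. Then some collision-free solution does not reach consensus.
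\end{theorem}
\begin{proof}
(a) Let $I_k=[kT,(k+1)T]$ and $D_k=\int_{I_k}D$. Since $\sum D_k<\infty$, the Cauchy--Schwarz inequality on tails gives $\sum_{k<N}\sqrt{D_k}=o(\sqrt N)$.

Fix a tree edge and put $x_k=d_e(kT)$. Speeds are bounded, so if $x_k$ exceeds a fixed constant, then $x_k/2\le d_e\le2x_k$ on $I_k$. In that case \eqref{eq:scalarpe} gives $\min_{I_k}\dot d_e^2\le Cx_k^{2\beta}D_k$. From
\[
\ddot d_e=\norm{\mathbf P_e^t\mathbf w_e}^2/d_e+\mathbf g_e^\tr\dot{\mathbf w}_e,
\]
the oscillation of $\dot d_e$ on $I_k$ is at most $C(x_k^{-1}+\sqrt{D_k})$. Hence
\[
|x_{k+1}^{1-\beta}-x_k^{1-\beta}|\le C\big(\sqrt{D_k}+x_k^{-1-\beta}\big).
\]
For large $N$, sum this over the indices that follow the last $k\le N$ with $x_k\le\sqrt N$. This gives
\[
x_N^{1-\beta}\le CN^{(1-\beta)/2}+o(\sqrt N).
\]
The tree is spanning, so $R^{1-\beta}=O(\sqrt t)$, with $o(\sqrt t)$ if $\beta>0$. In particular $R=o(t)$, and so $Y=o(t)$. By Cauchy--Schwarz, $|X|\le CR^{1-\beta}\sqrt D$, and therefore $\int_0^t|X|=o(t)$. Now \eqref{eq:identities} gives
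\[
tW(t)^2\le\int_0^tW^2=Y(t)-Y(0)+\int_0^tX=o(t).
\]

(b) Put all positions and velocities on one line, so that the tangential terms vanish. In the second case, place one group ahead of the other and give it the larger constant velocity. All forces are then zero.

In the first case, start agent $i$ at position $i$ with velocity $iV$. While the velocities remain ordered, $\norm{\mathbf w_e}=\dot d_e$, so each velocity changes by at most $nM\int_0^\infty\phi<\infty$. If $V$ exceeds twice this number, the velocity gaps stay bounded below forever.
\end{proof}

\begin{corollary}\label{cor:iff}
Let the radial gains be constant and the tangential gains arbitrary. Every collision-free solution reaches consensus if and only if $\beta\le1/2$ and the pairs with $a_e^r>0$ form a connected graph.
\end{corollary}

\subsection{Sharp Decay Rate}

\begin{assumption}\label{ass:fixed}
We have $\beta\le1/2$ and $a_e^r=c_eh_e$, where $h_e=h_{\epsilon_r}(|\dot d_e|)$. The constants $c_e\ge0$ define a connected graph $G=\{e:c_e>0\}$, and $\sqrt2\,W(0)<\epsilon_r\le\infty$.
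\end{assumption}

Under this assumption the gates $h_e$ are bounded away from zero, so \eqref{eq:scalarpe} holds a priori. If $\epsilon_r=\infty$, the initial velocities are unrestricted. Define
\[
\alpha=2-2\beta\in[1,2],\qquad
U=\rho^\alpha=\sum_ec_e(1+d_e^2)^{\alpha/2}.
\]
Since $G$ is connected, $\rho$ is comparable to $1+R$.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{ass:collision} and~\ref{ass:fixed}, the limit $\Act=\lim_{t\to\infty}\rho W$ exists and is finite, and
\begin{equation}
\begin{aligned}
(4-2\beta)\,t\,W^{4-2\beta}&\to\Act^{2-2\beta},\\
\rho^{4-2\beta}/t&\to(4-2\beta)\Act^2 .
\end{aligned}
\label{eq:rate}
\end{equation}
If the system is radial-only and $J>0$, then $\Act>0$.
\end{theorem}
\begin{proof}
We have $|Y|\le RW\le CUW$. Hence there is $W_*\le\epsilon_r/2$, depending only on the model parameters, such that $W\le W_*$ implies $\alpha|Y|\le U/2$ and $h_e\ge1/4$. By Theorem~\ref{thm:consensus}, $W\to0$, and we work at times when $W\le W_*$.

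Differentiating $U$ gives
\begin{equation}
\dot U=\alpha(X+E),\qquad E=\sum_ec_e(1-h_e)\phi_ed_e\dot d_e .
\label{eq:Udot}
\end{equation}
Since $1-h_e\le2\dot d_e^2/\epsilon_r^2$, we have $|E|\le CRWD$.

We compare the range rates with a uniform dilation at rate $\sigma=W^2/U$. Because $\sum a_e^r\phi_ed_e^2\le U$,
\begin{equation}
\Delta:=\sum_ea_e^r\phi_e(\dot d_e-\sigma d_e)^2\le D-\sigma(2X-W^2).
\label{eq:Delta}
\end{equation}
Let $Z=U-\alpha Y\in[U/2,3U/2]$. By \eqref{eq:identities}, \eqref{eq:Udot}, and \eqref{eq:Delta},
\[
\dot Z=\alpha(2X-W^2+E)\le\alpha\Big(\frac{U(D-\Delta)}{W^2}+E\Big).
\]
Therefore $F=W^\alpha Z$ satisfies
\[
\frac{\dot F}{\alpha F}\le-\frac UZ\frac\Delta{W^2}+\frac{\alpha Y}{Z}\frac D{W^2}+\frac EZ .
\]
The last two terms are at most $CD/W=-C\dot W$. Thus, with $C_1$ depending only on the parameters,
\begin{equation}
\frac d{dt}\big(\log F+C_1W\big)\le-\frac23\frac\Delta{W^2}.
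\label{eq:lyapunov}
\end{equation}
So $F$ converges. Since $Z/U\to1$, the product $\rho W$ has a finite limit $\Act$, and $F\to\Act^\alpha$.

Now $RW$ is bounded, so $Y$ is bounded and $E$ is integrable. Put $S=\alpha\int_0^tW^2$. Equations \eqref{eq:identities} and \eqref{eq:Udot} give $U=S+O(1)$. It follows that $\dot S\,S^{2/\alpha}\to\alpha\Act^2$; if $S$ is bounded, both the limit and $\Act$ are zero. Integration yields
\[
S^{(\alpha+2)/\alpha}/t\to(\alpha+2)\Act^2,
\]
which gives the second limit in \eqref{eq:rate}. If $\Act>0$, the first follows from $W\sim\Act/\rho$. If $\Act=0$, it follows from $\alpha tW^2\le S$.

In the radial-only case, $J\le RW\le C\rho W$ for all $t$, which proves the last claim.
\end{proof}

\begin{remark}
The exponent does not depend on the graph, on $n$, or on $d$. When $\Act>0$, the decay is not exponential, so by~\cite[Thm.~3]{jond} matrix PE fails. The diameter then grows like $t^{1/(4-2\beta)}$, so the swarm aligns without remaining bounded.
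\end{remark}

\subsection{Limit Motions}
In this subsection, Assumptions~\ref{ass:collision} and~\ref{ass:fixed} hold, the system is radial-only, and $\Act>0$. Introduce
\begin{gather*}
\tau=\int_0^t\frac W\rho\,ds,\qquad \bq=\frac\bp\rho,\qquad \bu=\frac\bv W,\\
\delta_e=\frac{d_e}\rho,\qquad \eta^2=\frac{\Delta}{\sigma W^2}.
\end{gather*}
A prime denotes $d/d\tau$. By \eqref{eq:rate}, $\tau\to\infty$, and $\sigma\,dt$, $dt/t$, and $d\tau/\tau$ are comparable at large times. Since $\log F$ converges, \eqref{eq:lyapunov} gives
\begin{equation}
\int^\infty\eta^2\,\frac{d\tau}\tau<\infty .
\label{eq:eta}
\end{equation}
Call a sequence $\tau_m\to\infty$ \emph{quiet} if $\int_{\tau_m-T}^{\tau_m+T}\eta^2d\tau\to0$ for every $T>0$.

\begin{lemma}\label{lem:limit}
(a) For every sequence $\tau_m\to\infty$, there is a quiet sequence $\bar\tau_m$ with $\delta_e(\bar\tau_m)-\delta_e(\tau_m)\to0$ for all $e\in G$.

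(b) Suppose that $\beta=0$, or that $G$ is complete with equal weights. Along a subsequence of any quiet sequence, $(\bq,\bu)(\tau_m+\cdot)$ converges locally uniformly to a motion $(\bQ,\bQ')$ on $\R$. This motion has constant link lengths $\delta_e^*$ and angular momentum $\bJ/\Act$, and
\begin{equation}
\bQ''=-(L_*\otimes\mathbf I)\bQ,\quad \sum_ec_e(\delta_e^*)^\alpha=1,\quad\norm{\bQ'}=1 .
\label{eq:limit}
\end{equation}
Here $L_*$ is the scalar Laplacian of $G$ with weights $c_e(\delta_e^*)^{-2\beta}$, the weight being $c_e$ if $\delta_e^*=0$.
\end{lemma}
\begin{proof}
Put $\chi=(1+\eta^2)/\tau$. Since $\phi_e\ge\gamma\rho^{-2\beta}$ and $\Delta=\eta^2\sigma^2\rho^{2-2\beta}$, each link satisfies
\[
\dot d_e=\sigma\rho\,\big(\delta_e+O(\eta)\big).
\]
Also $D\le2\Delta+2\sigma^2U=2\sigma W^2(1+\eta^2)$, and $\rho$ is a Lipschitz function of the lengths. Therefore
\begin{equation}
|(\log\rho)'|+|(\log W)'|+|\delta_e'|\le C\chi .
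\label{eq:slow}
\end{equation}
Substituting into \eqref{eq:radial} gives $\bq'=\bu+O(\chi)$ and
\begin{equation}
\bu'=-\sum_e\frac{c_eh_e\,(\delta_e+O(\eta))}{(\rho^{-2}+\delta_e^2)^{\beta}}\,\mathbf b_e+O(\chi).
\label{eq:scaled}
\end{equation}

(a) By \eqref{eq:eta}, we can choose $\kappa_m\to0$ with $\kappa_m^3\tau_m\ge1$ and $\int_{\tau_m}^{2\tau_m}\eta^2\le\kappa_m^3\tau_m$. The interval $[\tau_m,(1+\kappa_m)\tau_m]$ contains $\lfloor\kappa_m^2\tau_m\rfloor$ nonoverlapping windows of length $1/\kappa_m$. On one of them, $\int\eta^2\le2\kappa_m$. Let $\bar\tau_m$ be its midpoint. This sequence is quiet, and $\int_{\tau_m}^{\bar\tau_m}\chi\le\kappa_m+\kappa_m^3$. Now apply \eqref{eq:slow}.

(b) On bounded windows around a quiet sequence, the integrals of $\eta$ and $\chi$ tend to zero. By the Arzel\`a--Ascoli theorem, $\bq$ converges along a subsequence to some $\bQ$. Its link lengths are constant by \eqref{eq:slow} and are normalized by the definition of $\rho$. Also $h_e\to1$.

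If $\beta=0$, then $\sum c_e\delta_e\mathbf b_e=(L_*\otimes\mathbf I)\bq$. So $\bu$ converges along a further subsequence, and \eqref{eq:scaled} passes to the limit.

If $G$ is complete with equal weights, group the agents that coincide in $\bQ$. Let $\mathbf S$ be the orthogonal projector that averages over each group. It annihilates $\mathbf b_e$ for links inside a group, and the other links have $\delta_e^*>0$. Applying $\mathbf S$ to \eqref{eq:scaled} gives $\mathbf S\bu\to\bQ'$ along a subsequence, and $\bQ''=-\mathbf S(L_*\otimes\mathbf I)\bQ$. Coincident agents feel the same force, so $\mathbf S$ can be dropped. All distances are constant, hence so is $\norm\bQ$. Differentiating $\norm\bQ^2$ twice gives $\norm{\bQ'}^2=\sum c_e(\delta_e^*)^\alpha=1$. Since $\norm\bu=1$, this forces $\bu-\mathbf S\bu\to0$.

In both cases, the angular momentum of $(\bq,\bu)$ is $\bJ/(\rho W)\to\bJ/\Act$.
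\end{proof}

The limit equation is conservative, although \eqref{eq:radial} contains only friction. To classify its solutions we use two facts about the bilinear form $z^\tr z'$ on $\mathbb C^d$. A subspace on which the form vanishes has dimension at most $d/2$, hence at most one if $d\le3$. If $z\ne0$, $z^\tr z=0$, and $\nu>0$, then $\operatorname{Re}(ze^{\mathrm i\nu\tau})$ is a uniform circular motion.

\subsection{Spectral Shape Selection}
Let $L$ be the scalar $n\times n$ Laplacian of $G$ with weights $c_e$.

\begin{assumption}\label{ass:generic}
We have $\beta=0$, and no nonconstant eigenvector of $L$ takes the same value at both ends of an edge of $G$.
\end{assumption}

The eigenvalues $0=\lambda_1<\lambda_2<\dots<\lambda_n$ are then simple. Let $\psi_k$ be corresponding unit eigenvectors; $\psi_2$ is the Fiedler vector. The next lemma is in the spirit of the genericity results of~\cite{ppp}.

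\begin{lemma}\label{lem:generic}
On any connected graph, the eigenvector condition holds for all positive weights outside a proper algebraic subset.
\end{lemma}
\begin{proof}
Fix $e=\{i,j\}$, and let $f\in\R^n$ be its incidence vector. The condition at $e$ says that $f,Lf,\dots,L^{n-2}f$ are independent. Its failure is a polynomial equation in the weights, so one example with nonnegative weights suffices.

Starting from $e$, grow a spanning tree one leaf at a time. Suppose that the condition at $e$ holds on $m$ vertices, and let the weight of the new edge tend to zero. Then $m-1$ of the nonconstant eigenvectors tend to the old ones and inherit the condition. The remaining one, $\psi$, has a small eigenvalue $\lambda>0$ and tends to a multiple of $(1,\dots,1,-m)$. Let $V$ be the side of $e$ that does not contain the new leaf, say $i\in V$. Summing $L\psi=\lambda\psi$ over $V$ gives
\[
c_e\big(\psi(i)-\psi(j)\big)=\lambda\sum_{l\in V}\psi(l)\ne0 . \qedhere
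\]
\end{proof}

\begin{theorem}\label{thm:spectral}
Let $d\in\{2,3\}$, let the system be radial-only, and let Assumptions~\ref{ass:collision}--\ref{ass:generic} hold. If $J=0$, then $W=o(t^{-1/4})$. If $J>0$, there is an index $k\ge2$ such that
\begin{equation}
4\,t\,W(t)^4\to\lambda_kJ^2
\label{eq:quantized}
\end{equation}
and, for every link $\{i,j\}$,
\begin{equation}
\frac{d_{ij}(t)}{t^{1/4}}\to\Big(\frac{4J^2}{\lambda_k}\Big)^{1/4}|\psi_k(i)-\psi_k(j)| .
\label{eq:lengths}
\end{equation}
If $k=2$, there are orthonormal vectors $\mathbf y(t),\mathbf y^\perp(t)$ in the plane of $\bJ$ such that
\begin{equation}
\begin{aligned}
\bp_i&=(4J^2t/\lambda_2)^{1/4}\big(\psi_2(i)\,\mathbf y+o(1)\big),\\
\bv_i&=\big(\lambda_2J^2/(4t)\big)^{1/4}\big(\psi_2(i)\,\mathbf y^\perp+o(1)\big).
\end{aligned}
\label{eq:fiedler}
\end{equation}
There is a nonempty open set of initial states from which every collision-free solution has $k=2$.
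\end{theorem}
\begin{proof}
Suppose $\Act>0$, and let $\bQ$ be a limit motion from Lemma~\ref{lem:limit}. Here $L_*=L$, so
\[
\bQ_i=\sum_{k\ge2}\psi_k(i)\,\mathbf y_k,\qquad
\mathbf y_k=z_ke^{\mathrm i\nu_k\tau}+\bar z_ke^{-\mathrm i\nu_k\tau},
\]
with $\nu_k=\sqrt{\lambda_k}$. The normalization in \eqref{eq:limit} reads $\sum\lambda_k\norm{\mathbf y_k}^2=1$. Its Fourier coefficient at frequency $2\nu_k$ gives $z_k^\tr z_k=0$.

Let $\mu_1>\dots>\mu_s$ be the frequencies with $z_k\ne0$. The vector of any one link is $\sum_l(\zeta_le^{\mathrm i\mu_l\tau}+\bar\zeta_le^{-\mathrm i\mu_l\tau})$. By Assumption~\ref{ass:generic}, $\zeta_l\ne0$, and we know that $\zeta_l^\tr\zeta_l=0$. The squared length of the link is constant.

We claim that all $\zeta_l$ are parallel. Suppose that $\zeta_1,\dots,\zeta_{l-1}$ are, and consider the frequency $\mu_1+\mu_l$ in the squared length. It is not a difference of two frequencies. Any other way of writing it as a sum uses two indices below $l$ and contributes zero. Hence $\zeta_1^\tr\zeta_l=0$. The form then vanishes on the span of $\zeta_1$ and $\zeta_l$, so they are parallel. This proves the claim.

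All sum frequencies therefore have zero coefficient. If $s>1$, the coefficient at $\mu_1-\mu_s$ is $2\zeta_1^\tr\bar\zeta_s\ne0$, a contradiction. So $\bQ_i=\psi_k(i)\mathbf y_k$ for a single $k$, where $\mathbf y_k$ moves at unit speed on a circle of radius $\lambda_k^{-1/2}$. Its angular momentum gives
\[
\Act=\sqrt{\lambda_k}\,J .
\]
Thus $\Act>0$ forces $J>0$, and $k$ is the same for all limit motions. Theorem~\ref{thm:rate} now gives the case $J=0$ and \eqref{eq:quantized}. Lemma~\ref{lem:limit}(a) gives $\delta_{ij}\to|\psi_k(i)-\psi_k(j)|/\sqrt{\lambda_k}$ along every sequence of times. Together with $\rho^4\sim4\lambda_kJ^2t$, this is \eqref{eq:lengths}.

Let $k=2$. Every limit point of $(\bq,\bu)$ satisfies
\[
\lambda_2^{-1/2}=J/\Act\le\norm\bq\le\big(\bq^\tr(L\otimes\mathbf I)\bq/\lambda_2\big)^{1/2}=\lambda_2^{-1/2}.
\]
Equality in the second inequality puts $\bq$ in the Fiedler eigenspace. Equality in the first makes $\bu$ a rigid rotation, by Lemma~\ref{lem:identities}. This proves \eqref{eq:fiedler}.

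For the last claim, take $n\ge3$, since otherwise $k=2$ whenever $J>0$. By \eqref{eq:lyapunov}, the open conditions $W<W_*$ and $Fe^{C_1W}<\lambda_3J^2$ imply $\Act^2<\lambda_3J^2$, hence $k=2$. They hold for $\bp_i=\ell\psi_2(i)\mathbf y$ and $\bv_i=\ell^{-1}\psi_2(i)\mathbf y^\perp$ with $\ell$ large, since then $J=1$ and $F=\lambda_2+O(\ell^{-2})$.
\end{proof}

\subsection{Almost Sure Fiedler Selection on Trees}
The unstable modes $k\ge3$ cannot be excluded by a local argument alone. A tree is flexible, so a solution may leave an unstable rotation and return to it infinitely often. We show that, almost surely, these excursions are frequent enough to violate \eqref{eq:eta}.

For a spanning tree, let $\bB(\bp)$ be the matrix with rows $\mathbf b_e^\tr$, acting on $\Cspace^\perp$. The edge vectors $\mathbf r_e$ are independent coordinates on $\Cspace^\perp$, so $\bB$ has full row rank. It depends only on the directions $\mathbf g_e$, so its singular values are bounded above and below. Let $\mathbf K$ be the orthogonal projector onto $\ker\bB$, and let $\bv^s=\bv-\mathbf K\bv$ be the part of the velocity that stretches the links.

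\begin{lemma}\label{lem:stretch}
Suppose that the system is radial-only and that, on some time interval, the nonzero gains are those of a fixed spanning tree and are bounded below. Then, almost everywhere on that interval,
\[
\frac d{dt}\norm{\bv^s}\le-\gamma\big(\min_e\phi_e\big)\norm{\bv^s}+\frac{CW^2}{\min_ed_e}.
\]
The minima are over tree edges, and $\gamma,C$ depend only on the tree and the bounds on the gains.
\end{lemma}
\begin{proof}
By \eqref{eq:radial}, $\mathbf K\dot\bv=0$, so $\dot\bv^s=\dot\bv-\dot{\mathbf K}\bv$. Moreover, $(\bv^s)^\tr\dot\bv=-\sum a_e^r\phi_e(\mathbf b_e^\tr\bv^s)^2$ and $\norm{\dot{\mathbf K}}\le CW/\min_ed_e$.
\end{proof}

We use the following form of Fenichel's theorem~\cite[Thm.~9.1]{fenichel}; see also~\cite{jones}. Consider a smooth system $\dot\xi=\mu f(\xi,y)$, $\dot y=g(\xi,y,\mu)$. Suppose that $g(\xi,0,0)=0$ and that $\partial_yg(\xi,0,0)$ is Hurwitz for $\xi$ in a compact region. Then, for small $\mu>0$, there is a locally invariant $C^3$ graph $y=H(\xi)$ over that region, close to $y=0$. There is also a $C^1$ submersion $\pi$ from a neighborhood of the graph onto it, along stable fibers. If an orbit $z(t)$ stays in the neighborhood, then $\pi z(t)$ is an orbit and $\norm{z(t)-\pi z(t)}\le Ce^{-\gamma t}$.

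\begin{theorem}\label{thm:tree}
Let $d\in\{2,3\}$, let the system be radial-only, let $G$ be a tree, and let Assumptions~\ref{ass:fixed} and~\ref{ass:generic} hold. For Lebesgue-almost every initial state with $\sqrt2\,W(0)<\epsilon_r$, the solution is collision-free, has $J>0$, and satisfies \eqref{eq:fiedler}.
\end{theorem}
\begin{proof}
The set $J=0$ is null. For collisions we use a volume argument in the style of Saari~\cite{saari}. Fix a bounded set of initial states and a finite time horizon. The divergence of the vector field is bounded, so the flow distorts volume by a bounded factor. A colliding solution has a link of length $O(\varsigma)$ at one of $O(1/\varsigma)$ grid times spaced by $\varsigma$. The measure of such initial states is $O(\varsigma^{d-1})$ for every $\varsigma>0$, hence zero.

Fix $k\ge3$. It remains to show that the set $\mathcal B$ of initial states with index $k$ is null.

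\emph{Step 1: Slow and fast variables.} Put $\rho_0^2=\sum c_ed_e^2$ and
\[
s=\norm{\mathbf K\bv},\quad\varepsilon=\frac s{\rho_0},\quad
x=\Big(\frac\bp{\rho_0},\frac{\mathbf K\bv}s\Big),\quad y=\frac{\bB\bv}s .
\]
These are coordinates wherever $s>0$. Both $\bB$ and $\mathbf K$ are homogeneous of degree zero in $\bp$. Also $\frac d{dt}(\mathbf K\bv)=\dot{\mathbf K}\bv$ and $\dot\rho_0/\rho_0=\varepsilon\sum c_e(d_e/\rho_0)y_e$. Hence
\begin{equation}
\begin{aligned}
\dot x&=\varepsilon f,\qquad\dot s=\varepsilon s\,g_1,\qquad\dot\varepsilon=\varepsilon^2g_2,\\
\dot y&=-\bB\bB^\tr\operatorname{diag}\big(c_eh_{\epsilon_r}(sy_e)\big)\,y+\varepsilon g_3,
\end{aligned}
\label{eq:slowfast}
\end{equation}
where $f,g_1,g_2,g_3$ are smooth functions of $(x,y)$. These equations extend smoothly across $s=0$ and $\varepsilon=0$. Since $\mathbf K\dot{\mathbf K}\mathbf K=0$, both $g_1$ and $g_2$ vanish at $y=0$.

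The field $f(\cdot,0)$ describes the free unit-speed motion of a linkage with rigid links. It conserves the link lengths, and for fixed lengths it is the geodesic flow of a compact manifold. It therefore preserves a smooth volume: Liouville measure times a smooth measure on the lengths.

The group $SO(d)$ acts freely on $x$. Indeed, some link has a nonzero relative velocity, orthogonal to the link, and $d\le3$. We pass to the quotient without changing notation.

For a solution in $\mathcal B$, \eqref{eq:lengths} gives $\min d_e\ge\gamma t^{1/4}$ at large times. Lemma~\ref{lem:stretch} then gives $\norm{\bv^s}=O(t^{-3/4})=o(W)$. Consequently
\[
y\to0,\quad s\to0,\quad\varepsilon\sim W/\rho\sim1/(2\sqrt t),
\]
and $x-(\bq,\bu)\to0$.

\emph{Step 2: Reduction.} Write $\varepsilon=\mu\tilde\varepsilon$ and take $\xi=(x,s,\tilde\varepsilon)$. The matrix $\bB\bB^\tr\operatorname{diag}(c_e)$ has positive eigenvalues, so Fenichel's theorem applies. Fixing $\mu$ small gives an invariant graph $y=H(x,s,\varepsilon)$ over a compact region $\mathcal K$. In this region $|s|$ and $|\varepsilon|$ are small, and the normalized lengths are near those of $\psi_k$. At $\varepsilon=0$, invariance and \eqref{eq:slowfast} force $H=0$.

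In the time $d\hat\tau=\varepsilon\,dt$, the flow $\Phi$ on the graph has the $C^3$ generator $(f,sg_1,\varepsilon g_2)$, evaluated at $y=H$. With respect to the invariant volume times $ds\,d\varepsilon$, its divergence vanishes at $\varepsilon=0$. The divergence is therefore $O(|\varepsilon|)$.

Each solution in $\mathcal B$ eventually stays in the domain of $\pi$, and its projection stays in $\mathcal K$. Along the projection, $d\hat\tau/d\tau\to1$ and $0<\varepsilon=O(1/\hat\tau)$ at large times.

\emph{Step 3: Instability.} The rigid rotations of $\psi_k$ satisfy $\bQ''=-(L\otimes\mathbf I)\bQ$. This force lies in the range of $\bB^\tr$, so they are free motions of the linkage. In the quotient they form a set $\Sigma$ of at most two equilibria of $\Phi$, with $s=\varepsilon=0$.

Linearize the free motion within the plane of rotation, in the frame rotating at rate $\nu_k$. The free equation has the form $\bQ''=-(\tilde L\otimes\mathbf I)\bQ$, where the weights of the Laplacian $\tilde L$ are Lagrange multipliers, equal to $c_e$ on the rotation. The length constraints force the longitudinal perturbation to vanish. The longitudinal equation, which contains the Coriolis term, determines the variation of the multipliers. The transverse perturbation $\zeta\in\R^n$ obeys
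\[
\zeta''=(\lambda_k-L)\zeta .
\]
The solution $\zeta=e^{\sqrt{\lambda_k-\lambda_2}\,\hat\tau}\psi_2$ preserves the speed to first order and is not a rotation, because $\psi_2\perp\psi_k$. So each point of $\Sigma$ has a positive eigenvalue.

Consequently, $\Sigma$ has a neighborhood $\mathcal N$ such that the set $A_T$ of points remaining in $\mathcal N$ for time $T$ satisfies
\begin{equation}
\operatorname{vol}(A_T)\le Ce^{-\gamma T}.
\label{eq:escape}
\end{equation}
To see this, split the tangent space at each equilibrium as $E^u\oplus E^{cs}$ with adapted norms, and take a small convex neighborhood. If the difference of two orbits in it starts in $E^u$, it remains in the cone where its $E^u$ part dominates. That part grows at least like $e^{\gamma\hat\tau}$. Each slice of $A_T$ parallel to $E^u$ thus has diameter $O(e^{-\gamma T})$, and Fubini's theorem gives \eqref{eq:escape}.

\emph{Step 4: Frequent exits.} For $N\in\mathbb N$, let $\mathcal S_N$ be the set of points of the graph whose forward orbit stays in $\mathcal K$ and satisfies $0<\varepsilon\le N/(1+\hat\tau)$. By the divergence bound, the Jacobian of $\Phi_j$ on $\mathcal S_N$ is at least $(1+j)^{-CN}$. Hence
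\[
\operatorname{vol}\{z\in\mathcal S_N:\Phi_jz\in A_{K\log j}\}\le C(1+j)^{CN}j^{-\gamma K}.
\]
For $K=K(N)$ large, this is summable over the integers $j\ge2$. By the Borel--Cantelli lemma, outside a null set $\mathcal Z$, the orbit of each point of $\mathcal S_N$ is outside $\mathcal N$ at some time in $[j,j+K\log j]$, for all large $j$.

\emph{Step 5: Cost of the exits.} Consider a solution in $\mathcal B$. By the proof of Theorem~\ref{thm:spectral}, it approaches $\Sigma$ along every quiet sequence. So there are $T_0,\eta_0>0$ such that
\[
\int_{\tau_*-T_0}^{\tau_*+T_0}\eta^2\,d\tau\ge\eta_0
\]
at every sufficiently late time $\tau_*$ when its projection is outside $\mathcal N$. Otherwise, such times would contain a quiet sequence.

At a late integer time $t$, the projection belongs to some $\mathcal S_N$. If it is not in $\mathcal Z$, Step~4 provides exit times $\tau_l=O(l\log l)$ separated by more than $2T_0$. Then
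\[
\int^\infty\eta^2\,\frac{d\tau}\tau\ge\gamma\sum_{l\ge2}\frac1{l\log l}=\infty,
\]
contradicting \eqref{eq:eta}. Hence $\mathcal B$ is covered by the preimages of $\mathcal Z$ under countably many submersions. Each is an integer-time flow map followed by the quotient map and $\pi$. So $\mathcal B$ is null.
\end{proof}

\subsection{All-to-All Networks}
The network of~\cite{jond} has $c_e=1/n$ for all pairs, and its spectrum is degenerate for $n\ge3$. Here we can treat every $\beta\le1/2$.

\begin{theorem}\label{thm:complete}
Let $d\in\{2,3\}$, let the system be radial-only, and let Assumptions~\ref{ass:collision} and~\ref{ass:fixed} hold with $c_e=1/n$ for all pairs. Then
\[
R(t)W(t)\to J .
\]
If $J>0$, every limit point $(\bq,\bu)$ of $(\bp/\rho,\bv/W)$ lies in the plane of $\bJ$ and rotates rigidly. Moreover, it is a central configuration: for some $\nu>0$ and all $i$,
\begin{equation}
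\frac1n\sum_{j:\,\bq_j\ne\bq_i}\frac{\bq_i-\bq_j}{\norm{\bq_i-\bq_j}^{2\beta}}=\nu^2\bq_i .
\label{eq:central}
\end{equation}
For $\beta=0$, every solution satisfies $4tW^4\to J^2$.
\end{theorem}
\begin{proof}
If $\Act=0$, then $RW\to0$ and $J=0$. Suppose $\Act>0$. We first show that each limit motion is a planar rotation. This is an instance of the classical fact that rigid $n$-body motions are relative equilibria~\cite{ac}.

View $\bQ$ as a $d\times n$ matrix. It is centered and has constant distances, so $\bQ^\tr\bQ$ is constant. Its components in the eigenspaces of $L_*$ are $\bQ_\nu=Z_\nu e^{\mathrm i\nu\tau}+\bar Z_\nu e^{-\mathrm i\nu\tau}$, with distinct $\nu>0$. Each block $\bQ_\mu^\tr\bQ_\nu$ is constant. Thus $Z_\mu^\tr Z_\nu=0$ for all $\mu,\nu$, and $Z_\mu^\tr\bar Z_\nu=0$ for $\mu\ne\nu$. The first relation makes all columns of all $Z_\nu$ multiples of one vector $z$ with $z^\tr z=0$. The second then leaves only one frequency. So $\bQ$ rotates rigidly in a plane and satisfies \eqref{eq:central}. In particular, $\norm\bQ=J/\Act$.

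By Lemma~\ref{lem:limit}(a), any limit point $\bq$ has the same distances as some limit motion. It therefore satisfies \eqref{eq:central}, and $\norm\bq\norm\bu=J/\Act$. This gives $RW\to J$, and the equality case of Lemma~\ref{lem:identities} gives the rigid rotation. For $\beta=0$, $\rho^2-R^2$ is constant, so $\Act=J$.
\end{proof}

\begin{remark}
For $\beta=0$, equation \eqref{eq:central} holds for every centered configuration, so the theorem asserts flattening and rigid rotation only. For $\beta>0$ it also restricts the shape. We do not claim convergence to a single central configuration.
\end{remark}

\section{Explicit Examples}

\subsection{Eigenmodes and Chains}
Let the system be radial-only with $\epsilon_r=\infty$, and let Assumptions~\ref{ass:fixed} and~\ref{ass:generic} hold with $d\in\{2,3\}$. The ansatz $\bp_i=\psi_k(i)\mathbf y(t)$ solves \eqref{eq:radial} whenever
\[
\ddot{\mathbf y}=-\lambda_k\,\mathbf y\mathbf y^\tr\dot{\mathbf y}/\norm{\mathbf y}^2 .
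\]
If $J>0$, then $\norm{\mathbf y}\ge J/W(0)$, so the solution is collision-free, and its index is $k$. Thus every value in \eqref{eq:quantized} occurs. For $n\ge3$, the null set in Theorem~\ref{thm:tree} cannot be removed.

For a path with unit weights, the increments of $\psi_k$ are proportional to $\sin((k-1)\pi i/n)$, $1\le i<n$. The eigenvector condition therefore holds when $n$ is prime. Almost every such chain straightens into a rotating rod, with agent $i$ at a position proportional to $\cos(\pi(i-\frac12)/n)$, and
\[
tW(t)^4\to J^2\sin^2\frac\pi{2n}.
\]

\subsection{A Switching Counterexample}
With bounded symmetric scalar weights, velocities always converge~\cite{ht}. Radial weights lose this property even when the graph is connected at every instant.

\begin{theorem}\label{thm:switch}
Let $n=3$, $d=2$, and $0\le\beta<1/2$. There are prescribed radial-only gains $a_e^r(t)\in\{0,1\}$ and a collision-free solution with the following properties. The active links form a spanning tree at all times, and the times between switches tend to infinity. Yet $W(t)\ge1/2$ for all $t$, and $\bv(t)$ does not converge.
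\end{theorem}
\begin{proof}
We construct the solution in stages and record the switching times. In each stage, one agent, the hinge, is linked to the other two by links of lengths $a<b$. Let $\theta$ be the angle between them. A stage starts at $\theta=0$ and ends when $|\theta|=\pi$. At that moment the short link is replaced by the link joining the two outer agents. The next stage then starts at $\theta=0$, with a new hinge and lengths $(b,a+b)$. At a collinear configuration, $\ker\bB$ consists of the transverse velocities for either tree. So $\bv^s$ does not jump.

Start with $a/b=0.6$, with $b=b_0$ large, and with transverse velocities such that $J=0$ and $W=1$. Let $b_l$ be the long length at the start of stage $l$, and put $\kappa_l=b_l^{2\beta-1}$. We show by induction that each stage starts with
\begin{equation}
a/b\in[0.55,0.7],\quad W\ge1/2,\quad\norm{\bv^s}\le K\kappa_l,
\label{eq:induction}
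\end{equation}
where $K$ is independent of $l$ and $b_0$.

Consider the part of stage $l$ during which both lengths stay within one percent of their starting values and $W\ge1/4$. Lemma~\ref{lem:stretch} gives, after an elapsed time $t$,
\begin{equation}
\norm{\bv^s}\le K\kappa_l\,\omega+C_2\kappa_l(1-\omega),\quad\omega=e^{-\gamma t/b_l^{2\beta}} .
\label{eq:stage}
\end{equation}
Here $C_2$ and $\gamma$ are independent of $K$, and we choose $K=4C_2$. In particular, $\norm{\bv^s}\le K\kappa_l$ throughout.

A velocity with $\dot a=\dot b=\dot\theta=0$ is a rigid rotation, and it vanishes if $J=0$. By scaling and compactness of the set of shapes,
\[
W\le C\big(\norm{\bv^s}+b_l|\dot\theta|\big).
\]
For large $b_0$, it follows that $\gamma/b_l\le|\dot\theta|\le C/b_l$. So $\theta$ is monotone and needs a time comparable to $b_l$ to traverse an angle $\pi$. During that time, the lengths change by $O(b_l\kappa_l)$, and $W^2$ drops by
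\[
O\big(b_l\cdot b_l^{-2\beta}\kappa_l^2\big)=O(\kappa_l).
\]
For large $b_0$, the bounds on the lengths and on $W$ therefore persist until the stage ends.

The map $r\mapsto1/(1+r)$ sends $[0.55,0.7]$ into $[0.58,0.65]$, so the ratio condition in \eqref{eq:induction} is reproduced. Also $1.5\le b_{l+1}/b_l\le2$. At the end of the stage, $\omega\le e^{-\gamma/\kappa_l}$, so \eqref{eq:stage} gives $\norm{\bv^s}\le K\kappa_l/2\le K\kappa_{l+1}$. The total drop of $W^2$ is $O(\sum\kappa_l)=O(\kappa_0)$, so $W\ge1/2$. This closes the induction. All distances are at least $b-a>0$, so no collision occurs.

Finally, suppose $\bv(t)\to\bv^\infty$. Then $\dot d_e\to\norm{\mathbf w_e^\infty}$ for every pair. But the range rates of the active links tend to zero, and some spanning tree is active at arbitrarily late times. Hence $\bv^\infty=0$, contradicting $W\ge1/2$.
\end{proof}

\begin{remark}
The link lengths follow the Fibonacci recursion up to small errors. Each switch enlarges the swarm at no cost in energy, and a larger swarm dissipates less per turn. Condition \eqref{eq:scalarpe} fails because each link is inactive for longer and longer intervals.
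\end{remark}

\section{Conclusion}
For collision-free solutions of the directional CS model with $\beta\le1/2$, consensus does not require coercivity of the matrix-weighted Laplacian. It is enough that one fixed spanning tree responds persistently to range rate. With fixed weights, open radial gates, no tangential coupling, and nonzero angular momentum, the disagreement decays exactly like $t^{-1/(4-2\beta)}$. In two and three dimensions, the accompanying expansion selects a Laplacian eigenvector when $\beta=0$ and the weights are generic. For equal all-to-all weights, it selects planar central configurations.

Two questions remain open. We proved almost sure Fiedler selection only on trees. On graphs with cycles, Theorem~\ref{thm:spectral} gives it on an open set, but $\bB$ loses rank at collinear shapes and the slow-manifold reduction is unavailable. The limiting shapes for $\beta>0$ on general weighted graphs are also undetermined, because links that are short relative to the swarm may transmit forces of leading order.

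\end{document}
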